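\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\unif}{\mathrm{unif}}

\begin{document}

\title{An Elementary Proof of the Secrecy Capacity Region of the Gaussian MIMO Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends independent confidential messages to $m$ receivers over a
real Gaussian MIMO broadcast channel that is overheard by one external
eavesdropper. Under an input covariance constraint, with secrecy measured by
equivocation rate, Secret Dirty Paper Coding (SDPC) is known to achieve the
capacity region. We give a short, self-contained proof of this theorem for any
number of receivers, arbitrary gain matrices and positive definite noise
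covariances. The extremal inequality in the converse has so far been derived
from Fisher information or from entropy power inequalities. We derive it from
the fact that conditioning reduces entropy, applied to an auxiliary receiver
with two identical groups of antennas. The argument works directly on
codewords and on the general channel, so it needs neither a single-letter outer
bound nor an approximation by aligned channels. We also recover the fact that
degraded channels need only one encoding order and no time-sharing.
\end{abstract}

\section{Introduction}
The wire-tap channel of Wyner \cite{wyner}, and its extension by Csisz\'ar and
K\"orner \cite{ck}, carries one confidential message. This paper concerns the
Gaussian Multiple-Input Multiple-Output (MIMO) channel with several such
messages, each meant for its own receiver and all hidden from an external
eavesdropper. Without the eavesdropper, this is the broadcast channel solved by
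Weingarten, Steinberg and Shamai \cite{wss}, who introduced channel enhancement
for the purpose. Liu and Shamai \cite{ls} carried that method over to the
wire-tap channel with one receiver.

The secrecy capacity region was found by Bagherikaram, Motahari and Khandani
\cite{bmk} and, independently, by Ekrem and Ulukus \cite{eu}. Both proofs have
three stages. A single-letter formula for the degraded channel is first
evaluated for Gaussian noise. Enhancement then gives the aligned channel, whose
gain matrices are identities. Finally, general gains are reached by a limiting
argument. In \cite{bmk}, the first stage uses a matrix form of Costa's Entropy
Power Inequality (EPI) \cite{costa85}, and the extensions to general gains and
to $m$ receivers are stated without details. In \cite{eu}, all three stages are
carried out for $m$ receivers, the first by means of Fisher information
matrices and a generalized de Bruijn identity.

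Other routes to Gaussian optimality are known. Liu, Liu, Poor and Shamai
\cite{llps} solved the degraded two-receiver case through an extremal
inequality, which they deduced from a matrix version of Costa's EPI. Courtade,
Han and Wu \cite{chw} showed that this version requires a commutativity
assumption, which the application in \cite{llps} satisfies. Xu and Chen
\cite{xc} reproved the extremal inequality by differentiating entropy along a
path and applying Fisher information inequalities. The doubling method of Geng
and Nair \cite{gn}, adapted to a different secrecy model in \cite{gp}, relies
instead on the existence of optimal distributions and on a characterization of
the Gaussian law.

We prove the general theorem, for $m$ receivers and arbitrary gains under a
covariance constraint \cite[Theorem~6 and Corollary~1]{bmk}, without these
tools. Fix a reference covariance $K$, and normalize a receiver so that its
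output would be standard Gaussian if the input were $\mathcal N(0,K)$. The
receiver then has some gain $A$ and noise covariance $\Id-AKA^T$. Deleting
antennas preserves this form, and the information received depends only on
$A^TA$. Hence, appending the same rows to $A$ twice makes two equal steps in
$A^TA$. The second step adds no more entropy than the first, because
conditioning reduces entropy. This concavity is the extremal inequality that
the converse needs. Moreover, $A^TA$ is the matrix that appears in the
optimality conditions for the Gaussian rates. Enhancement therefore takes a few
lines, even for singular gains, and the converse becomes one telescoping sum.

Several ingredients are borrowed. For aligned receivers, the concavity
inequality is Corollary~2 in the arXiv version of \cite{llps}; our contribution
is its proof, and the one-stage converse that results. The conditioning step is
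the classical one for exchangeable variables (cf.\ \cite{han}). It is related to
the submodularity argument of \cite{madiman} and to the use of two copies in
\cite{gn}, although we never duplicate the input. Building an enhanced channel
from Lagrange multipliers is the idea of \cite{wss}, used with secrecy in
\cite{ls,bmk,eu}. The direct part combines Costa's auxiliary variable
\cite{costa83} with the binning method of Yassaee, Aref and Gohari \cite{yag}.
We assume only textbook properties of entropy and mutual information \cite{ct}
and Lagrange duality under Slater's condition \cite[Sec.~5.9]{bv}. The
beamforming formulas for single-antenna receivers in \cite[Sec.~V]{bmk} are a
separate claim and are not treated here.

Section II sets up the model and the matrix notation. Section III proves the
extremal inequality. Section IV establishes the capacity region, Section V
specializes it to degraded channels, and Section VI concludes.

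\section{Preliminaries}
The Secure Gaussian MIMO Broadcast Channel (SGMBC) has input
$\mathbf x\in\mathbb R^t$ and outputs
\begin{equation}
\mathbf y_k=H_k\mathbf x+\mathbf n_k\quad(k=1,\dots,m),\qquad
\mathbf z=H_e\mathbf x+\mathbf n_e,
\end{equation}
where
\begin{itemize}
\item $\mathbf y_k$ is seen by receiver $k$ and $\mathbf z$ by the eavesdropper;
\item $H_1,\dots,H_m,H_e$ are fixed real matrices with $t$ columns, known to all
parties, with no restriction on their numbers of rows or their ranks;
\item the noises are centered Gaussian with covariances
$N_1,\dots,N_m,N_e\succ0$, independent over time and independent of the messages
and the input.
\end{itemize}
Only the marginal channels matter, so we take the noises mutually independent.
Blocks of $n$ samples are written as matrices $X,Y_k,Z$ with $n$ columns.
Logarithms are natural, $|\cdot|$ is the determinant, and $\preceq$ is the
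positive semi-definite order.

A code has independent uniform messages $W_k$, each with
$\lceil e^{nR_k}\rceil$ values, a stochastic encoder that maps
$W=(W_1,\dots,W_m)$ to $X$, and decoders that estimate $W_k$ from $Y_k$. For a
given $S\succeq0$, it must satisfy
\begin{equation}\label{cov}
\tfrac1nE[XX^T]\preceq S.
\end{equation}
The codes we construct satisfy $\frac1nXX^T\preceq S$ for every codeword, so the
results also hold under that constraint.

\begin{defi}
A rate vector $(R_1,\dots,R_m)$ is achievable if there is a sequence of codes
whose error probabilities tend to zero and for which $I(W;Z)=o(n)$. The secrecy
capacity region $\mathcal C(S)$ is the closure of the set of achievable vectors.
\end{defi}

The secrecy condition is equivalent to the requirement in \cite{bmk,eu} that
every subset of the messages have full equivocation rate. Every input that
satisfies (\ref{cov}) lies almost surely in the range of $S$, and every
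covariance matrix $B\preceq S$ is supported there. By restricting the channel to
this subspace, we assume in all proofs that $S\succ0$. The case $S=0$ is trivial.

\begin{defi}
The precision of a Gaussian receiver with gain $H$ and noise covariance
$N\succ0$ is $Q=H^TN^{-1}H$. We write $Q_1,\dots,Q_m,Q_e$ for the precisions in
the SGMBC, and $Y_Q$ for the output block of a receiver of precision
$Q\succeq0$.
\end{defi}

The statistic $H^TN^{-1}\mathbf y$ is sufficient for $\mathbf x$, and its
conditional law is $\mathcal N(Q\mathbf x,Q)$. Also, precisions add when
receivers with independent noises are pooled. Thus, whenever $(U,V,X)$ is
independent of the noise,
\begin{equation}\label{dp}
I(V;Y_Q|U)\ \text{depends on the receiver only through $Q$, and is
nondecreasing in $Q$.}
\end{equation}
For $K,Q\succeq0$, define
\begin{equation}
\phi(K,Q)=\tfrac12\log|\Id+KQ|,\qquad
T_K(Q)=Q(\Id+KQ)^{-1}=2\nabla_K\phi(K,Q).
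\end{equation}
Here $\phi(K,Q)=\frac12\log\big(|HKH^T+N|/|N|\big)$ is the mutual information for
the input $\mathcal N(0,K)$. For an aligned receiver, $T_K(Q)=(K+N)^{-1}$. The
following lemma collects the matrix algebra that we use.

\begin{lem}\label{mat}
Let $K,B,P,Q\succeq0$.
\begin{enumerate}
\item $T_K$ is a bijection from the positive semi-definite cone onto the convex
set $\mathcal D_K=\{J\succeq0: K^{1/2}JK^{1/2}\prec\Id\}$, and
$T_K(P)\succeq T_K(Q)$ if and only if $P\succeq Q$.
\item If $A^TA=T_K(Q)$, then $N_A=\Id-AKA^T$ is positive definite,
$A^TN_A^{-1}A=Q$, and $\frac12\log|N_A|=-\phi(K,Q)$.
\item If $T_K(P)=T_K(Q)+M$ and $BM=0$, then $T_{K+B}(P)=T_{K+B}(Q)+M$ and
\[
\phi(K+B,P)-\phi(K,P)=\phi(K+B,Q)-\phi(K,Q).
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $J=T_K(Q)=Q^{1/2}(\Id+Q^{1/2}KQ^{1/2})^{-1}Q^{1/2}\succeq0$. Then
$\Id-KJ=(\Id+KQ)^{-1}$ has positive eigenvalues, so $J\in\mathcal D_K$ and
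$Q=J(\Id-KJ)^{-1}$. Conversely, if $J=A^TA\in\mathcal D_K$, then $N_A\succ0$,
because $AKA^T$ and $KJ$ have the same nonzero eigenvalues. The matrix
$J(\Id-KJ)^{-1}=A^TN_A^{-1}A$ is then positive semi-definite, and $T_K$ maps it
to $J$. Since $|N_A|=|\Id-KJ|$, this proves bijectivity and part~2. On invertible
matrices, $T_K$ and its inverse are $(Q^{-1}+K)^{-1}$ and $(J^{-1}-K)^{-1}$, and
both preserve order. Adding $\epsilon\Id$ and letting $\epsilon\to0$ extends this
to singular matrices.

For part~3, the factorization $\Id+(K+B)Q=(\Id+BJ)(\Id+KQ)$ gives
\[
T_{K+B}(Q)=J(\Id+BJ)^{-1},\qquad \phi(K+B,Q)-\phi(K,Q)=\tfrac12\log|\Id+BJ|.
\]
Replacing $J$ by $J+M$ leaves $\Id+BJ$ unchanged, and $M(\Id+BJ)^{-1}=M$ because
$MB=0$.
\end{IEEEproof}

\section{The Extremal Inequality}
In this section, we compare an arbitrary input block with a Gaussian input of
covariance $K$. No relation between $K$ and the law of the block is assumed.

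\begin{thm}\label{ext}
Let $X$ satisfy (\ref{cov}), let $U$ take finitely many values, and let $(U,X)$
be independent of the receiver noises. Fix $K\succeq0$ and put
\[
\delta(Q)=\tfrac1nI(X;Y_Q|U)-\phi(K,Q).
\]
Let $P\succeq Q\succeq0$ and $\Delta=T_K(P)-T_K(Q)$. If $P'\succeq0$ satisfies
$T_K(P')-T_K(Q)=\theta\Delta$ with $0\le\theta\le1$, then
\begin{equation}\label{conc}
\delta(P')-\delta(Q)\ge\theta\,[\delta(P)-\delta(Q)].
\end{equation}
Furthermore,
\begin{equation}\label{top}
\delta(P)-\delta(Q)\le\tfrac12\Tr\{\Delta(S-K)\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Put $J=T_K(Q)$. By Lemma~\ref{mat}, $\Delta\succeq0$, and for $0\le s\le1$ there
is a unique precision $P_s\preceq P$ with $T_K(P_s)=J+s\Delta$. Let
$\psi(s)=\delta(P_s)$.

Take any $\ell\times t$ matrix $A$ with $A^TA=J+s\Delta$, and consider the
auxiliary receiver
\[
O_A=AX+\Xi,
\]
where the columns of $\Xi$ are i.i.d.\ $\mathcal N(0,\Id-AKA^T)$ and independent
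of $(U,X)$. By part~2 of Lemma~\ref{mat}, its precision is $P_s$, and
$h(\Xi)=\frac{n\ell}2\log2\pi e-n\phi(K,P_s)$. Therefore
\begin{equation}\label{ent}
n\psi(s)=h(O_A|U)-\tfrac{n\ell}2\log2\pi e.
\end{equation}
The entropy is finite, since the noise is nondegenerate and $X$ has finite second
moments. The key point is that \emph{if $A'$ consists of some of the rows of $A$,
then the corresponding rows of $O_A$ form the receiver $O_{A'}$}. Indeed,
$\Id-A'KA'^T$ is the corresponding principal submatrix of $\Id-AKA^T$.

For $0\le s\le s+2a\le1$, choose
\[
A=\begin{bmatrix}(J+s\Delta)^{1/2}\\(a\Delta)^{1/2}\\(a\Delta)^{1/2}\end{bmatrix},
\qquad O_A=\begin{bmatrix}O_0\\O_1\\O_2\end{bmatrix}.
\]
Then (\ref{ent}) applies to $O_0$ at $s$, to both $(O_0,O_1)$ and $(O_0,O_2)$ at
$s+a$, and to $(O_0,O_1,O_2)$ at $s+2a$. With $c=\frac{nt}2\log2\pi e$, we get
\begin{align}
n[\psi(s+2a)-\psi(s+a)]&=h(O_2|O_0,O_1,U)-c\nonumber\\
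&\le h(O_2|O_0,U)-c=n[\psi(s+a)-\psi(s)].
\end{align}
Hence $g(s)=\psi(s)-(1-s)\psi(0)-s\psi(1)$ is midpoint concave. It vanishes at
$0$ and $1$, and it is bounded below because $\psi\ge-\phi(K,P)$. Every
$s\in[0,1]$ is the midpoint of an endpoint and a point of $[0,1]$, so
$g(s)\ge\frac12\inf g$. It follows that $\inf g\ge0$, which is (\ref{conc}).

For (\ref{top}), use only two blocks, $J^{1/2}$ and $\Delta^{1/2}$, with outputs
$O_0$ and $O_1$. Then
\[
n[\psi(1)-\psi(0)]=h(O_1|O_0,U)-c\le h(O_1)-c
\stackrel{(a)}{\le}\tfrac12\big(E\Tr\{O_1O_1^T\}-nt\big)
\stackrel{(b)}{\le}\tfrac n2\Tr\{\Delta(S-K)\},
\]
where $(a)$ says that the relative entropy of $O_1$ with respect to the standard
Gaussian law is nonnegative, and $(b)$ uses (\ref{cov}) and the noise covariance
$\Id-\Delta^{1/2}K\Delta^{1/2}$.
\end{IEEEproof}

\section{The Capacity Region of the SGMBC}
We first define the SDPC region. We then show that it is achievable and that no
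other rates are. Write
\[
f(K,Q)=\phi(K,Q)-\phi(K,Q_e).
\]

\begin{defi}
Let $\pi$ be a permutation of $\{1,\dots,m\}$, and let $B_1,\dots,B_m\succeq0$
satisfy $\sum_kB_k\preceq S$. Put $K_j=\sum_{i\le j}B_{\pi(i)}$ and, for
$k=\pi(j)$,
\begin{align}
r_k&=f(K_j,Q_k)-f(K_{j-1},Q_k)\nonumber\\
&=\frac12\log\frac{|H_kK_jH_k^T+N_k|}{|H_kK_{j-1}H_k^T+N_k|}
-\frac12\log\frac{|H_eK_jH_e^T+N_e|}{|H_eK_{j-1}H_e^T+N_e|}.
\end{align}
The region $\mathcal R^{SDPC}(S)$ is the closed convex hull of all the vectors
$([r_1]^+,\dots,[r_m]^+)$, where $[r]^+=\max(r,0)$.\footnote{The rate formulas
printed in \cite{bmk} carry an extra factor $\frac12$ on the eavesdropper's term.
This is a misprint: it would give a positive secrecy rate to a receiver with the
same channel as the eavesdropper.}
\end{defi}

By relabeling the receivers, we can always take $\pi$ to be the identity. The
parameters then form a \emph{chain}
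\begin{equation}\label{chain}
0=K_0\preceq K_1\preceq\dots\preceq K_m\preceq S,\qquad B_k=K_k-K_{k-1}.
\end{equation}

\subsection{Achievability Proof}
We use the two standard properties of random binning, namely Slepian--Wolf
decoding \cite{sw} and privacy amplification \cite{bbcm}. Their short proof is in
the Appendix. Below, $\|\cdot\|$ is total variation distance and $\unif$ is a
uniform law.

\begin{lem}\label{bin}
Let $(a^n,c^n)$ be $n$ independent copies of $(a,c)$, where $a$ takes finitely
many values and $c$ is a random vector. Assign the possible values of $a^n$
independently and uniformly to $L=e^{n\rho+o(n)}$ bins, and let $F$ be the bin of
$a^n$. On average over the assignment, the following hold as $n\to\infty$.
\begin{enumerate}
\item If $\rho>H(a|c)$, then $a^n$ can be decoded from $(F,c^n)$ with error
probability $o(1)$.
\item If $\rho<H(a|c)$, then $\|p_{F,c^n}-\unif\times p_{c^n}\|=o(1)$.
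\end{enumerate}
\end{lem}

\begin{lem}\label{ach}
$\mathcal R^{SDPC}(S)\subseteq\mathcal C(S)$.
\end{lem}
\begin{IEEEproof}
By time-sharing and continuity, it suffices to fix a chain with $K_m\prec S$ and
to achieve any rates such that, for each $k$, either $R_k=0$ or $0<R_k<r_k$.

1) \textit{Auxiliary Variables}: Let $\mathbf b_k\sim\mathcal N(0,B_k)$ be
independent and let $\mathbf x=\sum_k\mathbf b_k$. Write
$\mathbf b_{>k}=(\mathbf b_{k+1},\dots,\mathbf b_m)$ and
\[
\mathbf s_k=H_k\sum_{j>k}\mathbf b_j,\qquad
C_k=B_kH_k^T(H_kK_kH_k^T+N_k)^{-1},\qquad
\mathbf v_k=\mathbf b_k+C_k\mathbf s_k.
\]
Then
$\mathbf v_k-C_k\mathbf y_k=\mathbf b_k-E[\mathbf b_k|\mathbf y_k-\mathbf s_k]$
is independent of $(\mathbf y_k,\mathbf b_{>k})$. Hence
$I(\mathbf v_k;\mathbf y_k,\mathbf b_{>k})=I(\mathbf v_k;\mathbf y_k)\le
I(\mathbf x;\mathbf y_k)<\infty$, and the chain rule gives
\[
I(\mathbf v_k;\mathbf y_k)-I(\mathbf v_k;\mathbf z,\mathbf b_{>k})
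=I(\mathbf b_k;\mathbf y_k|\mathbf b_{>k})
-I(\mathbf b_k;\mathbf z|\mathbf b_{>k})=r_k.
\]
Mutual information is the supremum of its values over finite quantizations. So,
if $R_k>0$, some finite-valued function $a_k$ of $\mathbf v_k$ satisfies
$I(a_k;\mathbf y_k)-I(a_k;\mathbf z,\mathbf b_{>k})>R_k$. Choose $\rho_k$ with
\begin{equation}\label{rho}
H(a_k|\mathbf y_k)<\rho_k<H(a_k|\mathbf z,\mathbf b_{>k})-R_k.
\end{equation}

2) \textit{Binning}: Take $n$ independent copies of all these variables. If
$R_k>0$, give each value of $a_k^n$ two independent random bin indices, $W_k$ and
$F_k$, of rates $R_k$ and $\rho_k$. If $R_k=0$, let $W_k$ and $F_k$ be constant.
By (\ref{rho}) and Lemma~\ref{bin}, we can fix the assignments so that, for every
$k$, the index $W_k$ is decodable from $(F_k,Y_k)$ with error probability $o(1)$,
and $(W_k,F_k)$ is within $o(1)$ of being uniform and independent of
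$(Z,\mathbf b_{>k}^n)$. The pairs $(W_j,F_j)$ with $j>k$ are functions of
$\mathbf b_{>k}^n$. Thus, with $F=(F_1,\dots,F_m)$, the triangle inequality over
$k=1,\dots,m$ shows that the joint law $p$ satisfies
\begin{equation}\label{tv}
\|p_{W,F,Z}-\unif\times p_Z\|=o(1).
\end{equation}

3) \textit{Encoding and Decoding}: Now draw $(W,F)$ exactly uniformly, and let
the encoder draw $X$ from $p_{X|W,F}$. It sends $0$ instead if this conditional
law is undefined or if $\frac1nXX^T\not\preceq S$. Under $p$, the outputs depend
on $(W,F)$ only through $X$, and $\frac1nXX^T\to K_m\prec S$ in probability.
Together with (\ref{tv}), this shows that the new law of
$(W,F,X,Y_1,\dots,Y_m,Z)$ is within $o(1)$ of $p$. So the decoders of step~2
still have error probability $o(1)$, and the law of $(W,F,Z)$ is still within
$o(1)$ of $\unif\times p_Z$. Both quantities are averages over $F$. Fix a value
of $F$ for which their sum is $o(1)$. This defines a reliable code with $W$
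uniform. By the triangle inequality, its law $q$ satisfies
$\eta:=\|q_{W,Z}-\unif\times q_Z\|=o(1)$.

4) \textit{Equivocation}: By maximal coupling given $Z$, there is a uniform $W'$,
independent of $Z$, with $\Pr(W'\ne W)=\eta$. Fano's inequality gives
\[
I(W;Z)=H(W'|Z)-H(W|Z)\le H(W'|W)\le\log2+\eta H(W)=o(n).
\]
\end{IEEEproof}

\subsection{Converse Proof}
Fix weights $0<\mu_1\le\dots\le\mu_m$. Call a chain \emph{stationary} if the
directional derivative of $\sum_k\mu_kr_k$ toward every other chain is at most
zero. A maximizing chain exists by compactness, and it is stationary. Given a
chain, put
\[
G_k(Q)=T_{K_k}(Q)-T_{K_k}(Q_e)=2\nabla_Kf(K_k,Q).
\]
A stationary chain maximizes the linearization of $2\sum_k\mu_kr_k$ over the
convex set (\ref{chain}). The chain $K_k=kS/(m+1)$ is strictly feasible, so
Lagrange multipliers exist. Denote them by $\mu_kM_k\succeq0$ for the constraint
$B_k\succeq0$, and by $\mu_m\Lambda\succeq0$ for $K_m\preceq S$. The
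Karush--Kuhn--Tucker conditions are
\begin{align}
\mu_k[G_k(Q_k)+M_k]&=\mu_{k+1}[G_k(Q_{k+1})+M_{k+1}],\qquad 1\le k<m,\label{k1}\\
G_m(Q_m)+M_m&=\Lambda,\label{k2}\\
B_kM_k=0\quad(1\le k\le m),&\qquad (S-K_m)\Lambda=0.\label{k3}
\end{align}
Enhancement absorbs each $M_k$ into the precision of receiver $k$.

\begin{lem}\label{enh}
For a stationary chain, there are precisions $P_1,\dots,P_m$ with the following
properties.
\begin{enumerate}
\item Enhancement: $P_k\succeq Q_k$ and $P_k\succeq Q_e$.
\item Proportionality: $\mu_kG_k(P_k)=\mu_{k+1}G_k(P_{k+1})$ for $k<m$, and
$G_m(P_m)=\Lambda$.
\item Rate preservation: $r_k=f(K_k,P_k)-f(K_{k-1},P_k)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We construct $P_k\succeq0$ inductively so that
\begin{equation}\label{Pk}
T_{K_{k-1}}(P_k)=T_{K_{k-1}}(Q_k)+M_k,
\end{equation}
starting from $P_1=Q_1+M_1$. Given (\ref{Pk}) and $B_kM_k=0$, part~3 of
Lemma~\ref{mat} yields rate preservation and $T_{K_k}(P_k)=T_{K_k}(Q_k)+M_k$. For
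$k<m$ and $\theta=\mu_k/\mu_{k+1}\le1$, condition (\ref{k1}) now reads
\[
T_{K_k}(Q_{k+1})+M_{k+1}=\theta\,T_{K_k}(P_k)+(1-\theta)\,T_{K_k}(Q_e).
\]
The right side lies in the convex set $\mathcal D_{K_k}$, so it equals
$T_{K_k}(P_{k+1})$ for some $P_{k+1}\succeq0$. This completes the induction and,
with (\ref{k2}), proves proportionality.

Since $T_K$ preserves order in both directions, (\ref{Pk}) gives
$P_k\succeq Q_k$, and $G_m(P_m)=\Lambda\succeq0$ gives $P_m\succeq Q_e$. For the
same reason, proportionality shows that $P_{k+1}\succeq Q_e$ implies
$P_k\succeq Q_e$.
\end{IEEEproof}

\begin{thm}\label{wsum}
Let $0<\mu_1\le\dots\le\mu_m$, and let $r_1,\dots,r_m$ be the rates of a
stationary chain. Every achievable vector satisfies
$\sum_k\mu_kR_k\le\sum_k\mu_kr_k$.
\end{thm}
\begin{IEEEproof}
Take a sequence of codes that achieves $(R_1,\dots,R_m)$. For $0\le k\le m$, let
$U_k=(W_{k+1},\dots,W_m)$, with $U_m$ constant, and define
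\[
d_k(Q)=\tfrac1n\big[I(X;Y_Q|U_k)-I(X;Z|U_k)\big]-f(K_k,Q).
\]
In the notation of Theorem~\ref{ext}, this is $\delta(Q)-\delta(Q_e)$ for
$U=U_k$ and $K=K_k$. We have
\begin{align}
nR_k-o(n)&\stackrel{(a)}{\le}I(W_k;Y_k|U_k)-I(W_k;Z|U_k)\label{fano}\\
&\stackrel{(b)}{\le}I(W_k;Y_{P_k}|U_k)-I(W_k;Z|U_k)\nonumber\\
&\stackrel{(c)}{=}n\big[r_k+d_k(P_k)-d_{k-1}(P_k)\big].\nonumber
\end{align}
Here $(a)$ uses Fano's inequality, the independence of the messages, and
$I(W_k;Z|U_k)\le I(W;Z)=o(n)$. Step $(b)$ is (\ref{dp}). Step $(c)$ uses rate
preservation and the chain rule $I(W_k;Y|U_k)=I(X;Y|U_k)-I(X;Y|U_{k-1})$, which
holds because $W\to X\to Y$ is a Markov chain for each output $Y$. Multiplying by
$\mu_k/n$ and summing,
\begin{equation}
\sum_{k=1}^m\mu_k(R_k-r_k)-o(1)\le-\mu_1d_0(P_1)
+\sum_{k=1}^{m-1}\big[\mu_kd_k(P_k)-\mu_{k+1}d_k(P_{k+1})\big]+\mu_md_m(P_m).
\end{equation}
Since $P_k\succeq Q_e$ for all $k$, no term on the right is positive:
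\begin{itemize}
\item $d_0(P_1)\ge0$ by (\ref{dp}), because $K_0=0$.
\item $\mu_kd_k(P_k)\le\mu_{k+1}d_k(P_{k+1})$ by proportionality and
(\ref{conc}), with $(P,P',Q)=(P_k,P_{k+1},Q_e)$ and $\theta=\mu_k/\mu_{k+1}$.
\item $d_m(P_m)\le\frac12\Tr\{\Lambda(S-K_m)\}=0$ by (\ref{top}) and (\ref{k3}).
\end{itemize}
Letting $n\to\infty$ finishes the proof.
\end{IEEEproof}

The main theorem follows by a separating hyperplane argument.

\begin{thm}\label{main}
Consider an SGMBC with any number of receivers, arbitrary real gain matrices and
positive definite noise covariances. For every covariance constraint
$S\succeq0$,
\[
\mathcal C(S)=\mathcal R^{SDPC}(S).
\]
\end{thm}
\begin{IEEEproof}
Lemma~\ref{ach} gives one inclusion. Suppose that an achievable vector $R$ lies
outside the closed convex set $\mathcal R^{SDPC}(S)$. Then some
$\mu\in\mathbb R^m$ satisfies $\sum_k\mu_kR_k>\sum_k\mu_kR'_k$ for all
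$R'\in\mathcal R^{SDPC}(S)$. Taking $R'=0$ shows that some weight is positive.

Keep only the receivers with $\mu_k>0$. Their rates remain achievable, since the
other messages can be regarded as randomness of the encoder. Order these
receivers by increasing weight and apply Theorem~\ref{wsum} to a maximizing
chain. Give every other receiver $B_k=0$, so that its rate $r_k$ is zero. Then
\[
\sum_k\mu_kR_k\le\sum_{k:\mu_k>0}\mu_kR_k\le\sum_{k:\mu_k>0}\mu_kr_k
\le\sum_k\mu_k[r_k]^+,
\]
which contradicts the choice of $\mu$.
\end{IEEEproof}

\begin{rem}
The choice $H_e=0$ is allowed. The proof therefore also gives the theorem of
\cite{wss} that dirty paper coding is optimal for the ordinary Gaussian MIMO
broadcast channel under a covariance constraint.
\end{rem}

\section{The Capacity Region of the Degraded Channel}
For aligned degraded channels with two receivers, \cite[Theorem~3]{bmk} describes
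the region with neither permutations nor a convex hull. This sharper form also
follows from Theorem~\ref{wsum}, because that theorem applies to every stationary
chain.

\begin{coro}
If $Q_1\succeq\dots\succeq Q_m\succeq Q_e$, then $\mathcal C(S)$ is the set of
vectors $(r_1,\dots,r_m)$ given by the chains (\ref{chain}) with the identity
permutation.
\end{coro}
\begin{IEEEproof}
By Lemma~\ref{mat}, the gradient of $f(\cdot,Q_k)$ is positive semi-definite.
Hence $r_k\ge0$, and these vectors form a compact subset of $\mathcal C(S)$.

Conversely, let $R$ be achievable. Receivers with $R_k=0$ can be given $B_k=0$
and deleted, so assume that all $R_k>0$. Then $Q_k\ne Q_e$ by (\ref{fano}). The
gradient of $f(\cdot,Q_k)$ is therefore never zero, and $r_k>0$ whenever
$B_k\succ0$. For $\alpha\ge1$, minimize $\sum_kx_k^\alpha$, where $x_k=R_k/r_k$,
over the chains with all $r_k>0$. The sublevel sets are compact, so a minimizer
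exists. It is stationary for the weights $\mu_k=x_k^\alpha/r_k>0$.

These weights are ordered. Indeed, moving $K_k$ toward $K_{k+1}$ gives
\[
\mu_k\Tr\{B_{k+1}G_k(Q_k)\}\le\mu_{k+1}\Tr\{B_{k+1}G_k(Q_{k+1})\}.
\]
The left trace is at least the right one, as $Q_k\succeq Q_{k+1}$. The right
trace is positive, since otherwise $B_{k+1}G_k(Q_{k+1})=0$ and part~3 of
Lemma~\ref{mat} would give $r_{k+1}=0$. Thus $\mu_k\le\mu_{k+1}$.

Theorem~\ref{wsum} now gives $\sum_kx_k^\alpha(x_k-1)\le0$. Each term is at least
$-1/\alpha$, so every $x_k\le1+m/\alpha$. Letting $\alpha\to\infty$ along a
convergent subsequence of minimizers, we obtain a chain with $r_k\ge R_k$ for all
$k$. Finally, for $k=1,\dots,m$ in turn, move $K_k$ along the segment toward
$K_{k-1}$ until $r_k=R_k$. This preserves (\ref{chain}), does not decrease
$r_{k+1}$, and changes no other rate.
\end{IEEEproof}

\section{Conclusion}
We reproved that SDPC achieves the secrecy capacity region of the Gaussian MIMO
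broadcast channel with one external eavesdropper under a covariance constraint.
In the coordinate $T_K(Q)$, the gap between the information carried by a code and
that carried by a Gaussian input is concave along positive semi-definite
directions, because conditioning reduces entropy. In the same coordinate, each
enhanced receiver lies on the segment between its predecessor and the
eavesdropper. These two facts give the converse in one stage, for any number of
receivers and any gain matrices.

\appendix[Proof of Lemma~\ref{bin}]
Choose $\gamma$ strictly between $\rho$ and $H(a|c)$. Given $c^n$, call a
sequence \emph{heavy} if its conditional probability exceeds $e^{-n\gamma}$, and
\emph{light} otherwise. By the law of large numbers,
$-\frac1n\log p(a^n|c^n)\to H(a|c)$ in probability.

In part~1, $a^n$ is therefore heavy with probability tending to one. The decoder
looks for a unique heavy sequence in bin $F$. There are at most $e^{n\gamma}$
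heavy sequences, so the probability that another one falls in this bin is at most
$e^{n\gamma}/L\to0$.

In part~2, $a^n$ is heavy with probability tending to zero. Fix $c^n$, and let
$\lambda$ be the total conditional mass of the light sequences. Over the random
assignment, the light mass in a given bin has mean $\lambda/L$ and variance at
most
\[
\frac1L\sum_{a^n\text{ light}}p(a^n|c^n)^2\le\frac{e^{-n\gamma}}L.
\]
Summing the standard deviations over the $L$ bins, we see that the expected
$\ell_1$ distance between $p_{F|c^n}$ and the uniform law is at most
$\sqrt{Le^{-n\gamma}}+2(1-\lambda)$. The average of this bound over $c^n$ tends
to zero.

\end{document}
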